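# Minimal Investment Risk of the Mean-Variance Model under Partial Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-variance model with $N$ assets and $p\approx\alpha N$ scenarios, $\alpha>1$, the minimal investment risk per asset is $\alpha/2$ if the returns are unknown and $(\alpha-1)/2$ if they are known in advance. We ask what lies in between when each weight is chosen by a manager who knows in advance the returns of her own asset and of some others. For independent standard normal returns, mutual sharing of information and a budget imposed in expectation, the answer is exact at finite size. It is $1/(2\varepsilon)=\sum_U\binom{p-2}{|U|}^{-1}$, summed over the cliques $U$ of the information network, provided that none has more than $p-2$ members. For arbitrary directed networks and i.i.d. returns with mean zero and unit variance, the large-market value is $1/(2\varepsilon)=\sum_{n\ge1}t_n\alpha^{-n}$, where $t_n$ is the density of $n$-tuples of managers in which each sees all later ones. Here the budget holds asymptotically, or exactly under a condition on the network, and for $\alpha\le1$ the lower bound assumes that the concentrated investment level has bounded mean. Under the same assumptions, the risk of every asymptotically optimal strategy is self-averaging. We also determine when the limiting value vanishes and which networks minimize it.

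## 1. Introduction

An investor who knows the future can hedge better than one who does not. In stochastic programming, this is the inequality between the minimum of an expectation and the expectation of a minimum [1]. In the mean-variance model of Markowitz [2], the gap remains of order one when the numbers of assets and scenarios grow together.

Shinzato [3] made this gap the center of his analysis. He described it through a rock-paper-scissors game in which one player either does or does not see her opponent's hand, and he identified the two cases with annealed and quenched disorder. For independent standard normal returns, the annealed risk per asset is $\alpha/2$. Using replica analysis and a random matrix argument, he obtained the self-averaging quenched risk $(\alpha-1)/2$ and the concentrated investment level $\alpha/(\alpha-1)$.

Decisions made by several differently informed agents have been studied in other fields. Radner [4] derived optimality conditions for such teams, and Groves and Radner [5] applied team theory to resource allocation. Papadimitriou and Yannakakis [6] considered linear programs in which each agent knows only part of the matrix, and Farokhi [7] studied control design with limited model information. More recently, Moeller and Krishnamachari [8] compared information architectures for quadratic teams, and Noguer i Alonso [9] evaluated anticipation in linear-quadratic portfolio problems.

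To our knowledge, none of these studies determines the minimal investment risk between Shinzato's two extremes. Team theory characterizes the optimum by coupled equations for conditional expectations. In the present model, however, the unknown object is the cost matrix itself, so the classical solution by linear decision rules is not available.

In this paper, we therefore ask how the minimal risk depends on *who knows what*. We show that it depends on the information network only through a generating function that counts cliques or, for directed networks, transitive tournaments. For example, if the assets are revealed one at a time and each weight must be fixed immediately, the limiting risk is $1/\{2(e^{1/\alpha}-1)\}$. If managers share information at random, its reciprocal is a partial theta function. The lower bounds apply to nonlinear strategies, and no replica assumption is used.

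Section 2 formulates the model, and Section 3 collects the tools. Section 4 gives the results and compares several networks. Section 5 summarizes them and lists open questions. The longer calculations are in the appendices.

## 2. Model setting and partial prior knowledge

### 2.1. Mean-variance portfolio selection

Let $\mathbf x_k=(x_{k1},\dots,x_{kp})^{\rm T}$ contain the returns of asset $k\in[N]=\{1,\dots,N\}$ in $p\ge3$ scenarios. Throughout, the $x_{k\mu}$ are i.i.d. from a fixed law with mean $0$ and variance $1$. For a portfolio $\mathbf w\in\mathbf R^N$, put $\mathbf r(\mathbf w)=\sum_kw_k\mathbf x_k$. As in [3], the investment risk and the concentrated investment level are

$$
\mathcal H=\frac{|\mathbf r(\mathbf w)|^2}{2N}=\frac12\mathbf w^{\rm T}J\mathbf w,\qquad q_w=\frac1N\sum_{k=1}^Nw_k^2,
$$

where $J_{ij}=\mathbf x_i\cdot\mathbf x_j/N$. We write $|\cdot|$ for the Euclidean norm and $\|f\|=(E|f|^2)^{1/2}$.

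### 2.2. Information networks

Manager $k$ chooses $w_k$. An *information network* $G$ assigns to her a set $S_k\subset[N]$ that contains $k$. We say that $k$ *sees* $j$ if $j\in S_k$. Let $\mathcal F_U$ be the $\sigma$-field generated by $(\mathbf x_j)_{j\in U}$. A strategy $\mathbf w$ is *admissible* if each $w_k$ is square integrable and $\mathcal F_{S_k}$-measurable. Thus the managers know $G$ and may agree on any rules beforehand, but they cannot communicate afterwards.

The *exact budget* is $\sum_kw_k=N$ almost surely. Since a manager need not know the other weights, we also consider the *mean budget* $E\sum_kw_k=N$, for which a cash account absorbs the imbalance. Define

$$
\varepsilon_N(G)=\inf\Big\{\frac{E[\mathcal H]}N:\ \mathbf w\text{ admissible},\ E\sum_kw_k=N\Big\}.
$$

A *clique* is a nonempty set of managers who all see one another. A *chain* is a sequence of distinct managers in which each sees all later ones. We denote the set of chains of length $n$ by $\mathcal C_n$. For a sequence $\sigma$, we write $|\sigma|$ for its length, $\sigma_1$ for its first entry, and $k\sigma$ for the sequence obtained by putting $k$ in front.

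A network is *mutual* if seeing is symmetric, and *one-way* if no two distinct managers see each other. It is *layered* if no three managers have exactly five of the six possible seeing relations among them. Mutual networks, one-way networks and transitive networks are all layered.

## 3. Preliminaries

### 3.1. Pure components

We use the orthogonal decomposition of Hoeffding [10]. A square-integrable random scalar, vector or matrix is *pure on $U$* if it is $\mathcal F_U$-measurable and its average over $\mathbf x_k$ alone vanishes for each $k\in U$. Independence gives the following facts.

- Variables that are pure on different sets are orthogonal.
- A product of variables that are pure on disjoint sets is pure on the union, if it is square integrable.
- If $f$ is pure on $U$, then $E[f|\mathcal F_S]$ equals $f$ when $U\subset S$ and $0$ otherwise.

In particular, suppose that $\sigma$ runs over sequences of $n$ distinct assets and that $f_\sigma$ is pure on the entries of $\sigma$. Then

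$$
\Big\|\sum_\sigma f_\sigma\Big\|^2\le n!\sum_\sigma\|f_\sigma\|^2. \tag{1}
$$

### 3.2. Two results on random matrices

Let $W$ be the Gram matrix of $n\le p$ independent standard normal vectors in $\mathbf R^p$, and let $\mathbf e=(1,\dots,1)^{\rm T}$. Then [11, Theorem 3.2.12]

$$
\mathbf e^{\rm T}W^{-1}\mathbf e\overset{d}{=}n/\chi^2_{p-n+1}. \tag{2}
$$

Tikhomirov [12] proved that, for i.i.d. entries with mean $0$ and variance $1$, if $p/N\to\alpha>1$, then

$$
\lambda_{\min}(J)\to(\sqrt\alpha-1)^2\quad\text{almost surely}. \tag{3}
$$

### 3.3. Optimality condition

The next lemma is a dual form of Radner's condition [4]. Let $\mathcal R$ be the $L^2$-closure of $\{\mathbf r(\mathbf v):\mathbf v\text{ admissible}\}$.

**Lemma 1.** *Suppose that $\mathbf y\in\mathcal R$ and that, for every $k$, the variable $\mathbf x_k\cdot\mathbf y$ is square integrable with*

$$
E[\mathbf x_k\cdot\mathbf y\,|\,\mathcal F_{S_k}]=1. \tag{4}
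$$

*Then $\varepsilon_N(G)=1/(2\|\mathbf y\|^2)$.*

*Proof.* By (4), every admissible $\mathbf w$ satisfies $E\sum_kw_k=E[\mathbf y\cdot\mathbf r(\mathbf w)]$. The Cauchy–Schwarz inequality gives the lower bound. If $\mathbf r(\mathbf v^{(m)})\to\mathbf y$ in $L^2$, the same identity gives $E\sum_kv_k^{(m)}\to\|\mathbf y\|^2$. Rescaling $\mathbf v^{(m)}$ to meet the mean budget gives the upper bound. ∎

## 4. Main results and comparison of networks

### 4.1. Exact formula for normal returns

Call a nonempty set $U$ *orderable* if its elements can be arranged in a chain. Nonempty subsets of orderable sets are orderable. The *top layer* $K(U)=\{k\in U:U\subset S_k\}$ of an orderable set is a clique. Removing top layers repeatedly partitions $U$ into layers $K_1,\dots,K_h$, with $K_1=K(U)$.

**Theorem 1.** *Let the returns be standard normal and let $G$ be layered. If every clique has at most $p-2$ members, then*

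$$
\frac1{2\varepsilon_N(G)}=\sum_{U\ \rm orderable}\binom{p-2}{|K_h|}^{-1}\prod_{i<h}\binom{p-1}{|K_i|}^{-1}. \tag{5}
$$

*In particular, for a mutual network,*

$$
\frac1{2\varepsilon_N(G)}=\sum_{U\ \rm clique}\binom{p-2}{|U|}^{-1}. \tag{6}
$$

*If some clique has $p-1$ members, then $\varepsilon_N(G)=0$.*

*Proof.* **Step 1: building blocks.** For $|V|\le p-1$, let $\mathbf u_V$ be the vector in the span of $(\mathbf x_k)_{k\in V}$ that satisfies $\mathbf x_k\cdot\mathbf u_V=1$ for all $k\in V$. Let $\Pi_V$ be $p/(p-|V|)$ times the orthogonal projection onto the complement of that span. Thus $\mathbf u_\emptyset=0$ and $\Pi_\emptyset=I$. The law of $|\mathbf u_V|^2$ is given by (2). Hence $\mathbf u_V\in L^{5/2}$ when $|V|\le p-2$, which we assume until Step 5.

For $V'\subset V$, we have

$$
E[\mathbf u_V|\mathcal F_{V'}]=\mathbf u_{V'},\qquad E[\Pi_V|\mathcal F_{V'}]=\Pi_{V'}. \tag{7}
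$$

Indeed, given $\mathcal F_{V'}$, the law of the other returns is invariant under orthogonal maps that fix every $\mathbf x_k$ with $k\in V'$. The vector $\mathbf u_V-\mathbf u_{V'}$ is orthogonal to these $\mathbf x_k$, so its conditional mean vanishes. The matrix $E[\Pi_V|\mathcal F_{V'}]$ annihilates these $\mathbf x_k$, commutes with all such maps, and has trace $p$. It therefore equals $\Pi_{V'}$.

Define

$$
\mathbf u^K=\sum_{V\subset K}(-1)^{|K\setminus V|}\mathbf u_V,\qquad \Pi^K=\sum_{V\subset K}(-1)^{|K\setminus V|}\Pi_V .
$$

By (7), both are pure on $K$. For $|V|=n$, Möbius inversion and orthogonality give

$$
\sum_{K\subset V}\|\mathbf u^K\|^2=\|\mathbf u_V\|^2=\frac n{p-n-1},\qquad
\sum_{K\subset V}E[(\Pi^K)^2]=E[\Pi_V^2]=\frac p{p-n}I.
$$

The beta integral $\binom mj^{-1}=(m+1)\int_0^1s^j(1-s)^{m-j}ds$ shows that $\sum_{j=0}^n\binom nj\binom mj^{-1}=\frac{m+1}{m+1-n}$. Taking $m=p-2$ and $m=p-1$, we obtain by induction on $|K|\ge1$ that

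$$
\|\mathbf u^K\|^2=\binom{p-2}{|K|}^{-1},\qquad E[(\Pi^K)^2]=\binom{p-1}{|K|}^{-1}I. \tag{8}
$$

**Step 2: the candidate.** Put

$$
\mathbf y^U=\Pi^{K_1}\cdots\Pi^{K_{h-1}}\mathbf u^{K_h},\qquad \mathbf y=\sum_{U\ \rm orderable}\mathbf y^U .
$$

Each $\mathbf y^U$ is pure on $U$, and its factors are independent. By (8), $\|\mathbf y\|^2$ is the right-hand side of (5). The matrices $\Pi^K$ are bounded, so $\mathbf y\in L^{5/2}$ and $\mathbf x_k\cdot\mathbf y\in L^2$.

**Step 3: condition (4).** We have $E[\mathbf y|\mathcal F_{S_k}]=\sum_{U\subset S_k}\mathbf y^U$. The set $\{k\}$ contributes $\mathbf x_k\cdot\mathbf u_{\{k\}}=1$ to (4). The other orderable subsets of $S_k$ form pairs $U$, $U^+=U\cup\{k\}$ with $k\notin U$. We show that each pair contributes zero.

Note that $k\in K(U^+)$, and let $K=K(U^+)\setminus\{k\}$. If $K\ne\emptyset$, then $K(U)=K$. Otherwise, we could take $j\in K(U)\setminus K$ and $l\in K$, and the only relation missing among $j,k,l$ would be that $j$ sees $k$. This is impossible in a layered network.

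If $K\ne U$, it follows, also when $K=\emptyset$, that

$$
\mathbf y^U+\mathbf y^{U^+}=\big(\Pi^K+\Pi^{K\cup\{k\}}\big)\mathbf y^{U\setminus K}
=\sum_{V\subset K}(-1)^{|K\setminus V|}\,\Pi_{V\cup\{k\}}\,\mathbf y^{U\setminus K}.
$$

Every term on the right is orthogonal to $\mathbf x_k$. If $K=U$, then

$$
\mathbf x_k\cdot(\mathbf y^U+\mathbf y^{U^+})=\sum_{V\subset U}(-1)^{|U\setminus V|}\,\mathbf x_k\cdot\mathbf u_{V\cup\{k\}}=\sum_{V\subset U}(-1)^{|U\setminus V|}=0 .
$$

**Step 4: $\mathbf y\in\mathcal R$.** A square-integrable, $\mathcal F_U$-measurable vector in the span of $(\mathbf x_k)_{k\in K(U)}$ belongs to $\mathcal R$. Indeed, every manager in $K(U)$ knows all its coefficients, and we may set them all to zero when one of them is large. This covers $\mathbf y^U$ when $h=1$.

When $h>1$, the matrix $\Pi^{K_1}$ is a constant multiple of $I$ plus a bounded matrix with range in that span. Thus $\mathbf y^U$ is a constant multiple of $\mathbf y^{U\setminus K_1}$ plus an element of $\mathcal R$. Induction on $h$ gives $\mathbf y\in\mathcal R$, and Lemma 1 gives (5). In a mutual network, the orderable sets are the cliques and have one layer, which gives (6).

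**Step 5: large cliques.** Let $U$ be a clique of size $p-1$, with Gram matrix $W$. Set $\mathbf v=W^{-1}\mathbf e\,1\{|W^{-1}\mathbf e|\le m\}$ on $U$, and zero elsewhere. Then $E\sum_kv_k=\|\mathbf r(\mathbf v)\|^2$. By (2), this tends to infinity with $m$. After rescaling, the risk tends to zero. ∎

As an example, consider the *sequential* network $S_k=\{1,\dots,k\}$. Every nonempty set is orderable and all layers are singletons. Hence

$$
\frac1{2\varepsilon_N}=\frac{p-1}{p-2}\left[\Big(\frac p{p-1}\Big)^N-1\right].
$$

### 4.2. Large markets and the self-averaging property

We now allow arbitrary networks and any return law with mean $0$ and variance $1$. For the rest of the paper, assume that

$$
\frac pN\to\alpha\in(0,\infty),\qquad \frac{|\mathcal C_n|}{N^n}\to t_n\quad(n=1,2,\dots). \tag{9}
$$

The limits $t_n$ always exist along a subsequence, and $t_1=1$. Define

$$
F=\sum_{n\ge1}\frac{t_n}{\alpha^n}\in(0,\infty],\qquad \varepsilon^*=\frac1{2F}. \tag{10}
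$$

For a chain $\sigma$, let $m(\sigma)$ be the number of managers outside $\sigma$ who see all its members. We call the networks *well observed* if

$$
\frac1{N^n}\sum_{\sigma\in\mathcal C_n}\frac1{1+m(\sigma)}\to0\quad\text{for each }n\ge2. \tag{11}
$$

This holds, for instance, if the number of fully informed managers tends to infinity, however slowly. Giving full information to $o(N)$ managers does not change any $t_n$.

**Theorem 2.** *Assume (9).*

*(a) Consider admissible strategies with $N^{-1}\sum_kw_k\to1$ in probability. If $\alpha\le1$, assume also that $\sup_NE[q_w]<\infty$. Then*

$$
\liminf_{N\to\infty}E[\mathcal H]/N\ge\varepsilon^*.
$$

*If $E[\mathcal H]/N\to\varepsilon^*$, then the risk is self-averaging: $\mathcal H/N\to\varepsilon^*$ in $L^1$.*

*(b) There are admissible strategies that meet the mean budget and satisfy $N^{-1}\sum_kw_k\to1$ in $L^2$ and $E[\mathcal H]/N\to\varepsilon^*$. If $F<\infty$, they also satisfy $\limsup E[q_w]\le(1+F)^2/(\alpha F)$.*

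*(c) If the networks are well observed, the strategies in (b) can be chosen to meet the exact budget.*

The proof is given in Appendices A and B. Rotational invariance is no longer available, so we replace the vector of Step 2 by a polynomial sum over chains that satisfies (4) approximately.

With full information, $t_n=1$ for every $n$. For $\alpha>1$, this gives $\varepsilon^*=(\alpha-1)/2$, and the bound in (b) is $\alpha/(\alpha-1)$. These are the quenched values in [3]. If each manager sees only her own asset, then $t_n=0$ for $n\ge2$, and we recover the annealed value $\alpha/2$.

### 4.3. The zero-risk threshold

With full information, the limiting risk vanishes for $\alpha\le1$. To describe the general threshold, call $V\subset[N]$ a *$\gamma$-clique* if at most $\gamma N^2$ pairs $(i,j)\in V^2$ have $j\notin S_i$. Let

$$
\omega=\lim_{\gamma\downarrow0}\limsup_{N\to\infty}\frac1N\max\{|V|:V\text{ is a }\gamma\text{-clique}\}.
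$$

**Theorem 3.** *Assume (9). Then $\varepsilon^*=0$ if and only if $\alpha\le\omega$. Moreover, for normal returns and mutual networks, $\varepsilon_N(G)\to\varepsilon^*$ for every $\alpha>0$, without any restriction on $q_w$.*

*Proof.* A $\gamma$-clique $V$ contains at least $|V|^n-\binom n2(\gamma+1/N)N^n$ chains of length $n$. Hence $t_n\ge\omega^n$, and $F=\infty$ when $\alpha\le\omega$.

Suppose now that $\omega<a<\alpha$. Choose $\gamma$ so that, for large $N$, every $\gamma$-clique has at most $aN$ members. We count chains in the manner of Kleitman and Winston [13], building them from the last entry to the first.

At each stage, let $V$ be the set of unchosen managers who see all those already chosen. Call $j\in V$ *popular* if at most $\gamma N$ members of $V$ fail to see $j$. The popular managers form a $\gamma$-clique, so there are at most $aN$ of them. Any other choice shrinks $V$ by more than $\gamma N$, which can happen at most $1/\gamma$ times. Therefore

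$$
t_n\le\sum_{i\le1/\gamma}\binom nia^{n-i},
$$

and $F<\infty$.

For a mutual network, the contribution of the $n$-cliques to (6) is $|\mathcal C_n|/\prod_{j<n}(p-2-j)$. This tends to $t_n\alpha^{-n}$. If $F=\infty$, Theorem 1 thus gives $\varepsilon_N(G)\to0$.

If $F<\infty$, take $a$ and $\gamma$ as above. For large $N$, all cliques have at most $aN<p-2$ members. After $j$ choices, the chosen and the popular managers together form a $\gamma$-clique, so there are at most $aN-j$ popular choices. For $j\le aN$, there are constants $\lambda<1$ and $C$ such that

$$
\frac{aN-j}{p-2-j}\le\lambda,\qquad\frac N{p-2-j}\le C.
$$

The contribution of the $n$-cliques is then at most $\sum_{i\le1/\gamma}\binom niC^i\lambda^{n-i}$. This is summable in $n$, and dominated convergence completes the proof. ∎

### 4.4. Comparison of information networks

The table evaluates (10) for several networks. All of them are well observed, so the values can be attained asymptotically with the exact budget. In *random sharing*, each pair of managers exchanges information independently with probability $\rho\in(0,1)$, and the network is then held fixed. The statements about this network hold almost surely.

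| Network | $t_n$ for $n\ge2$ | $2\varepsilon^*$ for $\alpha>\omega$ | $\omega$ | $\varepsilon^*$ at $\alpha=2$, $\rho=\frac12$ |
|---|---|---|---|---|
| Own asset only | $0$ | $\alpha$ | $0$ | $1$ |
| Random sharing | $\rho^{n(n-1)/2}$ | $\big(\sum_{n\ge1}\rho^{n(n-1)/2}\alpha^{-n}\big)^{-1}$ | $0$ | $0.779$ |
| Sequential | $1/n!$ | $(e^{1/\alpha}-1)^{-1}$ | $0$ | $0.771$ |
| $1/\rho$ equal disjoint cliques | $\rho^{n-1}$ | $\alpha-\rho$ | $\rho$ | $0.750$ |
| One clique of size $\sqrt\rho N$, others isolated | $\rho^{n/2}$ | $\dfrac{\alpha(\alpha-\sqrt\rho)}{\alpha-\sqrt\rho+\rho}$ | $\sqrt\rho$ | $0.721$ |
| Full information | $1$ | $\alpha-1$ | $1$ | $0.5$ |

At $\rho=1/2$, the four middle networks all have $t_2=1/2$, but their risks differ. Random sharing has no zero-risk phase, however close $\rho$ is to $1$. For large $\alpha$, the sequential risk is $\alpha/2-1/4+O(1/\alpha)$, so sequential revelation closes half of the gap between the annealed and quenched values.

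Three of these networks are optimal in natural classes.

**Corollary.** *For every $\alpha>0$, among sequences of networks that satisfy (9), the value $\varepsilon^*$ is minimized by:*

1. *the sequential network, among one-way networks;*
2. *$1/\rho$ equal disjoint cliques, among networks with $\max_k|S_k|\le\rho N+o(N)$, when $1/\rho$ is an integer;*
3. *one clique of size $\sqrt\rho N+o(N)$, among networks with $t_2\le\rho$.*

*Proof.* In a one-way network, each set carries at most one chain, so $t_n\le1/n!$. In the second class, every entry of a chain $\sigma$ lies in $S_{\sigma_1}$, so $t_n\le\rho^{n-1}$. In the third class, every projection of $\mathcal C_n$ onto two coordinates lies in $\mathcal C_2$. Each coordinate belongs to $n-1$ such pairs, so Shearer's projection inequality [14] gives $|\mathcal C_n|^{n-1}\le|\mathcal C_2|^{\binom n2}$. Hence $t_n\le\rho^{n/2}$ for $n\ge2$. The stated networks attain these bounds for all $n$ simultaneously. ∎

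## 5. Summary and future work

We have evaluated the minimal investment risk when prior knowledge of the returns is distributed over a network. For normal returns, layered networks and the mean budget, it is given exactly by (5). In large markets with i.i.d. returns of finite variance, and under the conditions of Theorem 2, it is given by the chain series (10). The annealed risk corresponds to the first term of this series, and the quenched risk to the full geometric series.

Several cases are not settled here. We have not determined the value under the exact budget when (11) fails. For $\alpha\le1$, the lower bound of Theorem 2 requires $E[q_w]$ to be bounded, and Theorem 3 removes this requirement only for normal returns and mutual networks. It would also be natural to treat correlated assets, restrictions on short sales, and managers who see only some of the scenarios.

## Appendix A. Moment estimates

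Fix an integer $L\ge1$. In this appendix, every sequence has distinct entries and length at most $L$. Constants may depend on $L$, $\alpha$ and the return law. The symbol $\tilde O$ also allows a fixed power of $\log N$.

Let $z_{k\mu}$ be $x_{k\mu}1\{|x_{k\mu}|\le\log N\}$, centered and scaled to have variance $1$. For large $N$,

$$
|z_{k\mu}|\le M:=3\log N,\qquad \delta^2:=E(x_{k\mu}-z_{k\mu})^2\to0,\qquad E[x_{k\mu}z_{k\mu}]=1-\delta^2/2 .
$$

Put $B_k=\mathbf z_k\mathbf z_k^{\rm T}-I$. Define vectors $\psi_\sigma$ and scalars $\phi_\sigma$ by

$$
\psi_{(k)}=\mathbf z_k,\quad\psi_{k\sigma}=B_k\psi_\sigma,\qquad\phi_{(k)}=1,\quad\phi_{k\sigma}=\mathbf z_k\cdot\psi_\sigma ,
$$

where $\sigma$ is nonempty. Then

$$
\mathbf z_k\phi_{(k)}=\psi_{(k)},\qquad\mathbf z_k\phi_{k\sigma}=\psi_{k\sigma}+\psi_\sigma. \tag{A1}
$$

The vector $\psi_\sigma$ is pure on the entries of $\sigma$, and so is $\phi_\sigma$ when $|\sigma|\ge2$. Direct calculation gives $E[B_k^2]=bI$, where $b=p+E[z_{k\mu}^4]-2\sim p$. Hence $\|\psi_\sigma\|^2\sim p^{|\sigma|}$ and $\|\phi_\sigma\|^2\sim p^{|\sigma|-1}$.

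**Lemma 2.** *Let $|\sigma|=n$ and $|\tau|=n'$.*

*(i) $\|\psi_\sigma\cdot\psi_\tau\|=\tilde O(p^{(n+n')/2})$. If $\sigma_1\ne\tau_1$, this improves to $\tilde O(p^{(n+n'-1)/2})$.*

*(ii) If $k\ne\sigma_1$, then $\|\mathbf x_k\cdot\psi_\sigma\|=\tilde O(p^{n/2})$.*

*Proof.* Expanding each $B_j$ writes $\psi_\sigma$ as a sum of terms

$$
\pm\,\mathbf z_{i_1}(\mathbf z_{i_1}\cdot\mathbf z_{i_2})\cdots(\mathbf z_{i_{r-1}}\cdot\mathbf z_{i_r}),
$$

one for each subsequence $(i_1,\dots,i_r)$ that contains the last entry of $\sigma$. By Hoeffding's inequality, $\mathbf a\cdot\mathbf z_j$ has $L^q$-norm at most $C_qM|\mathbf a|$ for any fixed vector $\mathbf a$. Thus $\mathbf z_i\cdot\mathbf z_j$, with $i\ne j$, has $L^q$-norm $\tilde O(\sqrt p)$, even conditionally on any one $\mathbf x_k$. Also $|\mathbf z_i|^2\le M^2p$.

By Hölder's inequality, the inner product of terms of lengths $r$ and $r'$ has norm $\tilde O(p^{(r+r')/2})$. We gain a factor $p^{-1/2}$ if their first indices differ. When $\sigma_1\ne\tau_1$, equal first indices force $r+r'\le n+n'-1$. This proves (i).

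For (ii), condition on $\mathbf x_k$. The factor $\mathbf x_k\cdot\mathbf z_{i_1}$ has conditional $L^q$-norm $\tilde O(|\mathbf x_k|)$ if $i_1\ne k$. If $i_1=k$, it is bounded by $M\sqrt p\,|\mathbf x_k|$, but then $r\le n-1$. In both cases, the term has conditional norm $\tilde O(|\mathbf x_k|p^{(n-1)/2})$. Finally, $E|\mathbf x_k|^2=p$. ∎

**Lemma 3.** *Uniformly in deterministic coefficients $c_\sigma$,*

$$
\Big\|\sum_\sigma c_\sigma\psi_\sigma\Big\|^2=(1+o(1))\sum_\sigma p^{|\sigma|}c_\sigma^2. \tag{A2}
$$

*If $|c_\sigma|\le p^{-|\sigma|}$, then also $\operatorname{Var}\big(|\sum_\sigma c_\sigma\psi_\sigma|^2\big)=\tilde O(N^{-1/2})$, uniformly.*

*Proof.* By purity, the only cross terms in (A2) come from different orderings $\sigma,\tau$ of the same set, of size $n$ say. Integrate out their common initial entries, each of which gives a factor $b$. Lemma 2(i) then gives $E[\psi_\sigma\cdot\psi_\tau]=\tilde O(p^{n-1/2})$. This proves (A2).

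For the variance, consider $\operatorname{Cov}(\psi_\sigma\cdot\psi_\tau,\psi_{\sigma'}\cdot\psi_{\tau'})$, where the four sequences have total length $s$. Its coefficient is at most $p^{-s}$ in absolute value. The covariance is $\tilde O(p^{s/2})$, and it vanishes if some asset occurs in only one of the four sequences. There are $O(N^{(s-1)/2})$ quadruples with fewer than $s/2$ distinct assets, so these contribute $\tilde O(N^{-1/2})$.

In the remaining $O(N^{s/2})$ quadruples, every asset occurs exactly twice, and it suffices to gain a factor $\tilde O(p^{-1/2})$. If $\sigma=\tau$, the covariance vanishes by independence. Otherwise, any asset common to $\sigma$ and $\tau$ is absent from $\sigma'$ and $\tau'$, so it can be integrated out of $\psi_\sigma\cdot\psi_\tau$. Do this for common first entries as long as both sequences have length at least two.

If the resulting first entries differ, Lemma 2(i) gives the gain. If they agree, the resulting pair is $(k)$ and $k\pi$ for some nonempty $\pi$. The average of $\mathbf z_k^{\rm T}B_k\psi_\pi$ over $\mathbf x_k$ is $E[z_{k\mu}^3]\,\mathbf e\cdot\psi_\pi$. Its norm is $\tilde O(p^{(|\pi|+1)/2})$, whereas the pair has total length $|\pi|+2$. This gives the same gain. ∎

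**Lemma 4.** *Let $\mathbf a_k=\mathbf x_k$ for all $k$, or $\mathbf a_k=\mathbf x_k-\mathbf z_k$ for all $k$. Let $s^2$ be the variance of its entries. Then*

$$
\Big\|\sum_\sigma c_\sigma\mathbf a_{\sigma_1}\phi_\sigma\Big\|^2\le Cs^2\sum_\sigma p^{|\sigma|}c_\sigma^2 .
$$

*Proof.* It suffices to treat each length $n$ separately, and the case $n=1$ is immediate. For $n\ge2$, put $\lambda=E[a_{k\mu}z_{k\mu}]$, so that $|\lambda|\le s$, and write

$$
\mathbf a_k\phi_{k\pi}=(\mathbf a_k\mathbf z_k^{\rm T}-\lambda I)\psi_\pi+\lambda\psi_\pi .
$$

The first term is pure on the entries of $k\pi$, and its squared norm is at most $(p+M^2)s^2\|\psi_\pi\|^2$. Its contribution is therefore bounded by (1). For the second term, use (A2), the inequality $(\sum_kc_{k\pi})^2\le N\sum_kc_{k\pi}^2$, and $N=O(p)$. ∎

## Appendix B. Proof of Theorem 2

### B.1. An approximate solution of the optimality condition

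Put $\theta_\sigma=(-1)^{|\sigma|-1}p^{-|\sigma|}$ and

$$
\mathbf y=\sum_{n\le L}\sum_{\sigma\in\mathcal C_n}\theta_\sigma\psi_\sigma,\qquad F_L=\sum_{n\le L}t_n\alpha^{-n}.
$$

By Lemma 3,

$$
|\mathbf y|^2\to F_L\quad\text{in }L^2. \tag{B1}
$$

Let $\mathbf g_k$ be the part of the sum $\mathbf y$ that comes from chains which avoid $k$ and are not contained in $S_k$. Put $\zeta_k=\mathbf x_k\cdot\mathbf g_k$.

**Lemma 5.** *We have $E[\zeta_k|\mathcal F_{S_k}]=0$, and the variables $\zeta_k^2$ are uniformly integrable over $k$ and large $N$. Moreover,*

$$
\mathbf x_k\cdot\mathbf y=1+\zeta_k+\eta_k,\qquad\text{where}\quad\limsup_{N\to\infty}\frac1N\sum_k\|\eta_k\|^2\le t_{L+1}\alpha^{-L}.
$$

*Proof.* The first claim follows from purity.

The vector $\mathbf g_k$ is independent of $\mathbf x_k$, and $E|\mathbf g_k|^4\le C$ by Lemma 3. Split each entry of $\mathbf x_k$ into a bounded centered part and a centered remainder with arbitrarily small variance. The first part contributes to $\zeta_k$ a variable that is bounded in $L^4$, and the second contributes one that is uniformly small in $L^2$. This proves uniform integrability.

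The chains that do not appear in $\mathbf g_k$ fall into four classes. All the following estimates are uniform in $k$.

*The chain $(k)$.* It contributes $\mathbf x_k\cdot\mathbf z_k/p$, which has mean $1-\delta^2/2$ and variance at most $M^2/p$. It therefore tends to $1$ in $L^2$.

*Chains that contain $k$ but do not start with it.* The variables $\mathbf x_k\cdot\psi_\sigma$ are orthogonal for different underlying sets, since these sets differ in an asset other than $k$. By Lemma 2(ii), the chains of length $n$ contribute a squared norm $\tilde O(N^{n-1}p^{-2n}p^n)=o(1)$.

*Pairs of chains $\sigma$ and $k\sigma$ with $1\le|\sigma|<L$.* Together they contribute $\mathbf d\cdot\sum_\sigma\theta_\sigma\psi_\sigma$, where

$$
\mathbf d=\Big(I-\frac{B_k}p\Big)\mathbf x_k=(\mathbf x_k-\mathbf z_k)+\frac{\mathbf x_k}p+\frac{\delta^2}2\mathbf z_k-\frac{\mathbf z_k}p\sum_\mu h_\mu
$$

and $h_\mu=x_{k\mu}z_{k\mu}-E[x_{k\mu}z_{k\mu}]$. For a fixed unit vector $\mathbf a$, expanding and using $Eh_\mu^2\le M^2$ gives

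$$
E\Big[(\mathbf a\cdot\mathbf z_k)^2\Big(\sum_\mu h_\mu\Big)^2\Big]\le M^4+pM^2+2M^2\Big(\sum_\mu|a_\mu|\Big)^2\le M^4+3pM^2 .
$$

Hence $\sup_{|\mathbf a|=1}\|\mathbf d\cdot\mathbf a\|\to0$. The vector $\sum_\sigma\theta_\sigma\psi_\sigma$ is independent of $\mathbf x_k$ and has bounded norm by (A2). This class thus contributes $o(1)$ in $L^2$.

*Chains $\sigma$ of length $L$ with $k\sigma\in\mathcal C_{L+1}$.* By independence and (A2), their contribution has squared norm $(1+o(1))p^{-L}$ times their number. The average over $k$ tends to $t_{L+1}\alpha^{-L}$. ∎

### B.2. Lower bound and self-averaging

If $F=\infty$, part (a) follows from $\mathcal H\ge0$. Suppose that $F<\infty$. By passing to a subsequence that realizes the lower limit, we may assume that $E[\mathcal H]/N$ is bounded.

There are a constant $Q$ and events $\mathcal E$ with $P(\mathcal E)\to1$ such that $E[q_w1_{\mathcal E}]\le Q$. For $\alpha\le1$, this holds by assumption. For $\alpha>1$, it follows from (3) and $\mathcal H/N\ge\lambda_{\min}(J)q_w/2$. By shrinking $\mathcal E$, we may also assume that $N^{-1}\sum_kw_k\to1$ uniformly on $\mathcal E$.

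Manager $k$ need not know whether $\mathcal E$ occurs, so we introduce $\mathcal E_k=\{P(\mathcal E|\mathcal F_{S_k})\ge1/2\}$. Then

$$
P(\mathcal E_k^c)\le2P(\mathcal E^c),\qquad E[w_k^21_{\mathcal E_k}]\le2E[w_k^21_{\mathcal E}],\qquad E[1_{\mathcal E_k}w_k\zeta_k]=0 .
$$

The Cauchy–Schwarz inequality and uniform integrability give

$$
\Big|\frac1N\sum_kE[1_{\mathcal E}w_k\zeta_k]\Big|\le\sqrt{3Q}\,\max_k\|\zeta_k1_{\mathcal E\triangle\mathcal E_k}\|\to0 .
$$

Lemma 5 therefore yields

$$
\frac1NE[1_{\mathcal E}\,\mathbf y\cdot\mathbf r(\mathbf w)]\ge1-\kappa_L-o(1),\qquad\kappa_L=(Qt_{L+1}\alpha^{-L})^{1/2}.
$$

Using (B1) and $F_L\le F$, we obtain

$$
0\le\Big\|1_{\mathcal E}\frac{\mathbf r(\mathbf w)}N-\frac{\mathbf y}F\Big\|^2\le\frac{2E[\mathcal H]}N-\frac1F+\frac{2\kappa_L}F+o(1). \tag{B2}
$$

Since $F<\infty$, we have $\kappa_L\to0$ as $L\to\infty$. Letting $N\to\infty$ and then $L\to\infty$ proves the lower bound.

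Now suppose that $E[\mathcal H]/N\to\varepsilon^*$. By (B1) and (B2),

$$
\limsup_{N\to\infty}\Big\|1_{\mathcal E}\frac{|\mathbf r(\mathbf w)|}N-\frac{\sqrt{F_L}}F\Big\|^2\le\frac{2\kappa_L}F .
$$

Letting $L\to\infty$ shows that $\mathcal H/N\to\varepsilon^*$ in probability. These variables are nonnegative and their means converge to $\varepsilon^*$, so the convergence also holds in $L^1$. This proves (a).

### B.3. Construction of the strategy

For a chain $\sigma$ with $|\sigma|\le L$, let

$$
R(\sigma)=\sum_{l=0}^{L-|\sigma|}p^{-l}\,\#\{\text{chains of length }|\sigma|+l\text{ that end with }\sigma\}.
$$

Then $R(\sigma)=1$ if $|\sigma|=L$. Otherwise, $R(\sigma)=1+p^{-1}\sum_kR(k\sigma)$, where the sum is over those $k$ for which $k\sigma$ is a chain. With $f=\sum_{n\le L}|\mathcal C_n|p^{-n}$, we have $f\to F_L$ and $R(\sigma)\le1+f$. Define

$$
v_k=\sum_{\sigma:\ \sigma_1=k}\theta_\sigma R(\sigma)\phi_\sigma,\qquad\mathbf w=\frac Nf\mathbf v,
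$$

where the sum is over chains of length at most $L$. This strategy is admissible, because every chain that starts with $k$ lies in $S_k$.

By (A1) and the recursion for $R$, the coefficient of $\psi_\sigma$ in $\sum_kv_k\mathbf z_k$ is $\theta_\sigma$. Thus $\sum_kv_k\mathbf z_k=\mathbf y$ exactly. Lemma 4 gives $\|\mathbf r(\mathbf v)-\mathbf y\|^2=O(\delta^2)$, so

$$
\frac{E[\mathcal H]}N=\frac{\|\mathbf r(\mathbf v)\|^2}{2f^2}\to\frac1{2F_L}.
$$

Only chains of length one contribute to the mean of $v_k$, so $E\sum_kv_k=p^{-1}\sum_kR((k))=f$. Hence the mean budget holds. By (1),

$$
\operatorname{Var}\Big(\sum_kv_k\Big)\le C\sum_{n=2}^LN^np^{-2n}p^{n-1}=O(1/N).
$$

Finally, integrate out $\mathbf z_k$ in $Ev_k^2$ and apply (A2). This gives

$$
E[q_w]=\frac N{f^2}\sum_kEv_k^2\le(1+o(1))\frac{N(1+f)^2}{f^2}\sum_{n\le L}\frac{|\mathcal C_n|}{p^{n+1}}\to\frac{(1+F_L)^2}{\alpha F_L}.
$$

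These statements hold for each fixed $L$. Letting $L$ tend to infinity sufficiently slowly with $N$ proves (b).

### B.4. The exact budget

For each chain $\sigma$ with $2\le|\sigma|\le L$, subtract

$$
\frac{\theta_\sigma R(\sigma)\phi_\sigma}{1+m(\sigma)}
$$

from $v_{\sigma_1}$ and from $v_i$ for each of the $m(\sigma)$ outside managers $i$ who see all of $\sigma$. The new strategy $\mathbf v'$ is admissible. All random terms cancel in its sum, so $\sum_kv_k'=f$ identically.

Lemma 4 bounds the effect on $\mathbf r$ of the changes to the weights $v_{\sigma_1}$. For an outside manager $i$, the vector $\mathbf x_i\phi_\sigma$ is pure on the entries of $i\sigma$ and has squared norm asymptotic to $p^{|\sigma|}$. Hence (1) bounds the effect of the other changes. Applying (1) also to each $v_k'-v_k$, we obtain

$$
\|\mathbf r(\mathbf v')-\mathbf r(\mathbf v)\|^2+N\sum_k\|v_k'-v_k\|^2\le C\sum_{n=2}^Lp^{-n}\sum_{\sigma\in\mathcal C_n}\frac1{1+m(\sigma)} .
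$$

The right-hand side tends to zero by (11). The strategy $N\mathbf v'/f$ therefore meets the exact budget and has the same limiting risk and the same bound on $E[q_w]$ as in B.3. Letting $L\to\infty$ slowly proves (c). ∎
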